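# The Fastest Nonnegative Forms of Fourier Data for Iterative Cross-Entropy Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The expectation maximization (EM) algorithm and the simultaneous multiplicative algebraic reconstruction technique (SMART) solve $y=Px$ when $P$ is nonnegative with unit column sums. Fourier data that include the dc term can be put into this form in many ways, and we ask which way is fastest. We assume exact data at frequencies in $\{-n,\dots,n\}^d$, a grid of $N\ge3n$ pixels per side, and a flat starting image. One number $\kappa$, the price of nonnegativity, gives within absolute constants the worst-case number of iterations that the best fixed form needs to recover the Fourier coefficients to a fixed accuracy. The best linear convergence factor at the flat image is exactly $1-1/\kappa$.**

**For the frequencies $-n,\dots,n$, averaging each datum with the dc term costs $4n$. We show that, as $n$ and $N/n$ tend to infinity, the least cost is asymptotic to $4\log n$, and to $2^{d+1}(\log n)^d$ for the $d$-dimensional cube. For a symmetric convex passband $\Omega$, the price of the frequencies in $t\Omega$ is the Funk volume of $t\Omega$, within constants depending only on $d$, provided that $1/2\le t<1$ and $(1-t)\Omega$ contains $[-1,1]^d$. In the plane, the price of all the frequencies in a symmetric convex passband is the number of vertices of their convex hull, within logarithmic factors. Thus a square has price of order $(\log n)^2$, while the inscribed disc has price $n^{2/3+o(1)}$.**

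## I. Introduction and Background

In [1], Byrne gives a common treatment of the EM algorithm of emission tomography [2]–[4] and of SMART, which is the iterative scaling method of Darroch and Ratcliff [5] and a simultaneous version of MART [6]. Each reduces a cross-entropy distance
$$\mathrm{KL}(a,b)=\sum a_i\log(a_i/b_i)+b_i-a_i$$
between the data $y$ and the vector $Px$, and each needs a nonnegative matrix $P$. At the end of Section II of [1], he points out that this does not rule out the Fourier data of optics and array processing. If the dc term is known, then averaging it with each cosine or sine datum produces a nonnegative system.

Many other recombinations of the data also produce nonnegative systems. Those that lose no information have the same solutions, and by [1, Theorem 2] SMART has the same limit on all of them. The speed of convergence is not the same. We therefore ask: *among all nonnegative forms of a given set of Fourier data, which is fastest, and how fast is it?* We have not found this question in the literature.

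We first show that, for exact data, the answer is governed by an extremal quantity $\kappa$ for nonnegative trigonometric polynomials. The recipe of [1] bounds $\kappa$ by twice the number of data. We then find $\kappa$ asymptotically for intervals and cubes on fine grids, within constants for the inner part of any symmetric convex passband, and within logarithms for the whole of a planar one. The best forms are often exponentially faster than the recipe. However, no set of frequencies has a price below a constant multiple of the logarithm of its size, in any fixed dimension.

The local rate of EM has been expressed in terms of missing information since [7]. Fessler and Hero [8] and Meng and van Dyk [9] improve it by changing the hidden data while the likelihood stays fixed, and ordered subsets [10] change the order of the work. Here the algorithm stays fixed and the equations change. Our lower bounds concern a fixed form with unit column sums. They do not cover overrelaxation, rescaled row steps, or forms chosen adaptively. The sublinear estimates that we use for a given form are known [11], [12].

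The transfer function of a nonnegative band-limited kernel was bounded at a single frequency by Boas and Kac [13] and Lukosz [14]; see [15] for optimal transfer functions, and [16] for a bound of related type in camera design. A single frequency never has price greater than 4. The large prices found here come from competition among frequencies.

To measure that competition we use the inequalities of Carleman [17] and Helson [18]. We also use their analog for convex spectra, recently proved by Bampouras [19] in answer to a question of Brevig and Perfekt [20]. These do not suffice for the outermost frequencies of a disc. For those we prove an inequality of Paley type for the vertices of a Newton polygon (Lemma 14).

## II. Nonnegative Forms and Their Price

Fix integers $d,n\ge1$ and $N\ge3n$. The pixels $\theta_j$, $j=1,\dots,J=N^d$, are the points of the grid $(2\pi/N)\mathbb Z^d$ in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $e_k(\theta)=\exp(\mathrm i\,k\cdot\theta)$. Norms on the torus refer to normalized measure, $\hat f(k)$ is the coefficient of $e_k$ in $f$, and $\Phi_L\ge0$ is the Fejér kernel, with
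$$\hat\Phi_L(k)=\prod_{\nu=1}^d\max(0,1-|k_\nu|/L).$$

The *passband* is a set $\Lambda=-\Lambda\subset\{-n,\dots,n\}^d$ containing $0$ and at least one other point. The data from an image $x\ge0$ are
$$\hat x(k)=\sum_j x_je_{-k}(\theta_j),\qquad k\in\Lambda .$$
We write $x_+=\sum x_j$, and scale the data so that $x_+=1$.

Let $V$ be the space of real trigonometric polynomials with frequencies in $\Lambda$. A *form* is a finite family of nonzero $f_1,\dots,f_I\in V$ that are nonnegative on the grid and sum to one. We identify it with the matrix $P_{i,j}=f_i(\theta_j)$. The entries $y_i=Px_i$ of $y=Px$ are linear combinations of the data. The form is *complete* if the $f_i$ span $V$; then $y=Px$ is equivalent to the original system.

The *gain* of $P$ at frequency $k$ is
$$g_P(k)=\sum_i|\hat f_i(k)|^2/\hat f_i(0).\tag{1}$$
We have $0\le g_P(k)\le g_P(0)=1$. The *price* of a nonempty set $E\subset\Lambda$ is
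$$\kappa(E)=\inf_P\ \max_{k\in E}\ 1/g_P(k).\tag{2}$$
It depends also on $\Lambda$ and $N$.

The recipe of [1] has rows $(1+\cos k\cdot\theta)/2$ and $(1+\sin k\cdot\theta)/2$. To obtain unit column sums we adjoin the complementary rows and rescale. This gives the *dc form*, with rows
$$\frac{1\pm\cos k\cdot\theta}{2(|\Lambda|-1)},\qquad \frac{1\pm\sin k\cdot\theta}{2(|\Lambda|-1)},$$
where $k$ runs through one member of each nonzero pair $\pm k$. Its gain at every nonzero $k\in\Lambda$ is $1/(2(|\Lambda|-1))$.

A *kernel* is a $\phi\in V$ that is nonnegative on the grid and has $\hat\phi(0)=1$. It is *global* if it is nonnegative on all of $\mathbb T^d$. Given kernels $\phi_l$ and weights $w_l>0$ summing to one, the functions $w_l\phi_l(\theta-\theta_j)/J$, indexed by $(l,j)$, make up a *convolution form*. Its gain is $\sum_l w_l|\hat\phi_l(k)|^2$.

*Lemma 1:* The price $\kappa(E)$ is the least total mass of a positive measure $w$ on the set of kernels such that
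$$\int|\hat\phi(k)|^2\,dw(\phi)\ge1\qquad\text{for all }k\in E.\tag{3}$$
The infimum in (2) is attained by a convolution form, and $\kappa(E\cup E')\le\kappa(E)+\kappa(E')$.

*Proof:* A form defines a probability measure with mass $\hat f_i(0)$ at the kernel $f_i/\hat f_i(0)$, and the integral in (3) is then $g_P(k)$. Conversely, the kernels form a compact set. By Carathéodory's theorem, the vector of integrals given by any probability measure is also given by a finitely supported one, and hence by a convolution form. These vectors form a compact set, so the optimum is attained. Rescaling the measure gives the first assertion, and adding measures gives the last.

All our lower bounds on $\kappa$ come from the next lemma. Put $\gamma=1-n/(N-n)$, so that $\gamma\ge1/2$.

*Lemma 2:* Suppose that $\mu_k\ge0$ and $\sum_{k\in E}\mu_k|\hat f(k)|^2\le A$ for every global kernel $f$. Then $\kappa(E)\ge\gamma^{2d}A^{-1}\sum_{k\in E}\mu_k$.

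*Proof:* For a kernel $\phi$, let $f(\theta)=J^{-1}\sum_j\phi(\theta_j)\Phi_{N-n}(\theta-\theta_j)\ge0$. A frequency of $\phi$ and a frequency of $\Phi_{N-n}$ differ by less than $N$ in each coordinate, so there is no aliasing and $\hat f=\hat\Phi_{N-n}\hat\phi$. Thus $f$ is a global kernel with $|\hat f(k)|\ge\gamma^d|\hat\phi(k)|$. It follows that $\sum\mu_k|\hat\phi(k)|^2\le\gamma^{-2d}A$. Now integrate against a measure satisfying (3).

## III. The Price and the Number of Iterations

An *object* is an $x\ge0$ with $x_+=1$ and $y=Px>0$. Starting from $x^0_j=1/J$, the EM and SMART iterations are, respectively,
$$x_j^{m+1}=x_j^m\sum_iP_{i,j}\frac{y_i}{Px_i^m},\qquad x_j^{m+1}=x_j^m\exp\Big(\sum_iP_{i,j}\log\frac{y_i}{Px_i^m}\Big).\tag{4}$$
MART multiplies the $j$th entry of the current image $x'$ by $(y_i/Px'_i)^{P_{i,j}}$, for one row $i$ at a time. For MART, $x^m$ denotes the image after $m$ full sweeps.

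We begin with a version of the standard inequalities of [1], [11].

*Lemma 3:* For EM and SMART, and for every $z\ge0$,
$$\mathrm{KL}(z,x^{m+1})-\mathrm{KL}(z,x^m)\le\mathrm{KL}(Pz,y)-\mathrm{KL}(Pz,Px^m).\tag{5}$$
For SMART, the right side exceeds the left by $s_m=1-x_+^{m+1}\ge0$, whatever $z$ may be. For MART, (5) holds with its last term omitted.

*Proof:* The two sides of (5) are
$$-\sum_jz_j\log\frac{x_j^{m+1}}{x_j^m}+x_+^{m+1}-x_+^m\qquad\text{and}\qquad-\sum_iPz_i\log\frac{y_i}{Px_i^m}+1-x_+^m .$$
By concavity of the logarithm, the SMART update is at most the EM update of the same image, and the latter has total mass one. This proves the claims for both algorithms.

For a MART step on row $i$, let $t=y_i/Px'_i$. Since $t^p\le1+p(t-1)$ for $0\le p\le1$, the step increases $\mathrm{KL}(z,\cdot)$ by at most
$$-Pz_i\log t+y_i-Px'_i=\mathrm{KL}(Pz_i,y_i)-\mathrm{KL}(Pz_i,Px_i').$$
Drop the last term and sum over the sweep.

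*Lemma 4:* On a convolution form, EM and SMART satisfy
$$g_P(k)\,|\hat x^m(k)-\hat x(k)|^2\le2\,\mathrm{KL}(x,x^0)/m$$
for every object $x$, every $k\in\Lambda$, and every $m\ge1$.

*Proof:* Let $D=\mathrm{KL}(x,x^0)$. For EM, (5) with $z=x$ gives $\sum_m\mathrm{KL}(y,Px^m)\le D$. The terms are nonincreasing [1, Section V], so $\mathrm{KL}(y,Px^m)\le D/m$.

For SMART, $z=x$ gives $\sum s_m\le D$. Taking $z=x^{m+1}$ and $z=x^m$, and using $\mathrm{KL}(Pa,Pb)\le\mathrm{KL}(a,b)$, we get
$$\mathrm{KL}(Px^{m+1},y)\le s_m\le\mathrm{KL}(Px^m,y).$$
Hence $\mathrm{KL}(Px^m,y)\le D/m$.

Now consider the rows belonging to one kernel $\phi_l$. The corresponding parts of $y$ and $Px^m$ have mass at most $w_l$. The discrete Fourier transform of their difference has modulus $w_l|\hat\phi_l(k)|\,|\hat x^m(k)-\hat x(k)|$ at $k$, and the $\ell^1$ norm of the difference is at least this large. Pinsker's inequality states that $\|a-b\|_1^2\le2w\,\mathrm{KL}(a,b)$ for nonnegative vectors of mass at most $w$. So these rows contribute at least $\frac12w_l|\hat\phi_l(k)|^2|\hat x^m(k)-\hat x(k)|^2$ to the KL distance, in either order. Sum over $l$.

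*Lemma 5:* Let $P$ be any form and let $0\ne k\in\Lambda$. There is an object $x_j=(1+v(\theta_j)/2)/J$, where $v$ is $\cos k\cdot\theta$ or $\sin k\cdot\theta$, for which EM, SMART, and MART all satisfy
$$|\hat x^m(k)-\hat x(k)|\ge1/8\qquad\text{whenever }m\,g_P(k)\le1/32 .$$
This object has $\mathrm{KL}(x,x^0)\le1/8$.

*Proof:* The grid means of $v$ and $v^2$ are $0$ and $1/2$. The last claim follows from $\mathrm{KL}(a,b)\le\sum(a_i-b_i)^2/b_i$.

We have $y_i\ge\hat f_i(0)/2$. Also, $2|y_i-Px_i^0|$ equals $|\mathrm{Re}\,\hat f_i(k)|$ for the cosine and $|\mathrm{Im}\,\hat f_i(k)|$ for the sine. So one of the two choices gives $\mathrm{KL}(Px^0,y)\le g_P(k)/4$. Lemma 3, with $z=x^0$, then yields
$$\mathrm{KL}(x^0,x^m)\le m\,\mathrm{KL}(Px^0,y)\le1/128 .$$
For positive scalars $a,b$ and $|s|\le1/2$,
$$\mathrm{KL}(a,b)\ge a\log(1-s)+sb\ge-a(s+s^2)+sb .$$
Take $s=v(\theta_j)/8$ and sum over $j$, to obtain $\sum v(\theta_j)x^m_j\le1/8$. But $\sum v(\theta_j)x_j=1/4$.

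We turn to linear rates. Let $P$ be complete, let $x>0$ solve $y=Px$, and let $X$ and $Y$ be the diagonal matrices formed from $x$ and $y$. At $x$, both maps in (4) have derivative $\mathrm{Id}-T$, where $T=XP^TY^{-1}P$. The matrix $T$ is column-stochastic and is similar to a positive semidefinite matrix. Its null space consists of the directions along the solution set. The local convergence factor is therefore $1-\lambda(P,x)$, where $\lambda(P,x)$ is the least positive eigenvalue of $T$.

*Lemma 6:* Let $M=\max x_j/\min x_j$ and $g=\min_{k\in\Lambda}g_P(k)$. Then $\lambda(P,x)\le Mg$. For a convolution form, also $\lambda(P,x)\ge g/M$.

*Proof:* At the flat image, $T$ is symmetric with range $V$, and its Rayleigh quotient at $e_k$ is $g_P(k)$. For a convolution form, $T$ commutes with shifts, so the $e_k$ are eigenvectors. This settles the case $M=1$.

In general, the positive eigenvalues of $T$ are the squared nonzero singular values of $Y^{-1/2}PX^{1/2}$. If $a\le Jx_j\le b$ for all $j$, then $a\le y_i/Px_i^0\le b$ for all $i$. Passing from $x^0$ to $x$ thus changes each squared singular value by a factor between $a/b$ and $b/a$.

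A convolution form with positive gain throughout $\Lambda$ is complete, because its row space is invariant under grid shifts. Lemmas 1 and 4–6 now give our first theorem.

*Theorem 1:* Let $E\subset\Lambda$ contain a nonzero frequency. Assume exact data and a flat starting image.

1) There is a form on which EM and SMART satisfy $|\hat x^m(k)-\hat x(k)|^2\le2\kappa(E)\,\mathrm{KL}(x,x^0)/m$ for all objects $x$, all $k\in E$, and all $m\ge1$.

2) For every form, there are $k\in E$ and an object with $\mathrm{KL}(x,x^0)\le1/8$ such that EM, SMART, and MART have $|\hat x^m(k)-\hat x(k)|\ge1/8$ for all $m\le\kappa(E)/32$.

3) The supremum of $\lambda(P,x)$ over complete forms equals $1/\kappa(\Lambda)$ at the flat image. At a positive image with $\max x_j/\min x_j=M$, it lies between $1/(M\kappa(\Lambda))$ and $M/\kappa(\Lambda)$.

In particular, squared errors of at most $\mathrm{KL}(x,x^0)/16$ on $E$ can be guaranteed for all $m\ge32\kappa(E)$, and cannot be guaranteed for any $m\le\kappa(E)/32$.

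## IV. Intervals and Cubes

In this section $\Lambda=\{-n,\dots,n\}^d$, and $H_n=1+1/2+\dots+1/n$. We use the inequality of Helson [18], due to Carleman [17] for $d=1$: if the frequencies of a trigonometric polynomial $G$ have nonnegative coordinates, then
$$\sum_\alpha\frac{|\hat G(\alpha)|^2}{\prod_\nu(\alpha_\nu+1)}\le\|G\|_1^2.\tag{6}$$

*Lemma 7:* Every global kernel $f$ satisfies
$$\sum_{k\in\Lambda}|\hat f(k)|^2\prod_{\nu=1}^d\frac{(k_\nu/n)^2}{n+1-|k_\nu|}\le\frac12.\tag{7}$$

*Proof:* For $p\in\{-1,0,1\}^d$, let
$$G_p(\theta)=\sum_\alpha\hat\Phi_n(\alpha)\hat f(np+\alpha)e_\alpha(\theta).$$
The mean over $s\in\mathbb T^d$ of $f(s)\Phi_n(\theta-s)\Phi_L(\psi-ns)$ is $\sum_p\hat\Phi_L(p)G_p(\theta)e_p(\psi)$. No other $p$ occurs, since $f$ has degree at most $n$ in each variable. Letting $L\to\infty$, we find that
$$\sum_pG_p(\theta)e_p(\psi)\ge0\qquad\text{for all }\theta,\psi .$$

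Average this inequality over the shifts that add $\pi$ to an even number of coordinates of $\psi$. Only $p=0$ and $p\in\{\pm1\}^d$ survive. Thus $G_0+R\ge0$, where
$$R(\theta,\psi)=\sum_{p\in\{\pm1\}^d}G_p(\theta)e_p(\psi).$$
As a function of $\psi_1$, $R$ is a real sinusoid of mean zero. Its amplitude is therefore at most $G_0(\theta)$, and its mean square is at most $G_0(\theta)^2/2$. By Parseval's identity in $\psi$ and Minkowski's inequality in $\theta$, with sums over $p\in\{\pm1\}^d$,
$$\Big(\sum_p\|G_p\|_1^2\Big)^{1/2}\le\Big\|\Big(\sum_p|G_p|^2\Big)^{1/2}\Big\|_1\le\frac{\|G_0\|_1}{\sqrt2}=\frac1{\sqrt2}.$$

The frequencies $\alpha$ of such a $G_p$ have $p_\nu\alpha_\nu\le0$ for every $\nu$, so (6) applies after a reflection of variables. With $k=np+\alpha$, we have $\hat\Phi_n(\alpha)=\prod|k_\nu|/n$ and $|\alpha_\nu|+1=n+1-|k_\nu|$. This gives (7).

The matching construction uses truncated geometric series, imitating the extremal functions of (6).

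*Lemma 8:* $\kappa(\Lambda)\le2^{d+1}H_n^d+4d(4H_n+4)^{d-1}$.

*Proof:* Let $h=\lceil n/2\rceil$, $A=\{0,\dots,h-1\}^d$, and $c=(n,\dots,n)$. For $\rho\in(0,1)^d$, using multi-index powers, define
$$u_\rho=\sum_{s\in A}\rho^{s/2}e_s,\qquad S(\rho)=\sum_{s\in A}\rho^s,\qquad\phi_\rho=\frac{|u_\rho+e_c\overline{u_\rho}|^2}{2S(\rho)} .$$
The sets $A$ and $c-A$ are disjoint subsets of $\{0,\dots,n\}^d$, so $\phi_\rho$ is a kernel. All the coefficients involved are nonnegative. The term $e_c\overline{u_\rho}^{\,2}$ alone shows that
$$\hat\phi_\rho(c-\alpha)\ge\frac{\rho^{\alpha/2}\prod_\nu(\alpha_\nu+1)}{2S(\rho)},\qquad\alpha\in A .$$

Give $\phi_\rho$ the weight $4S(\rho)^2\prod_\nu\log(1/\rho_\nu)\,d\rho$. Since $\int_0^1r^a\log(1/r)\,dr=(a+1)^{-2}$, condition (3) holds on $\pm(c-A)$. The total mass is
$$4\Big(\sum_{a,b=0}^{h-1}(a+b+1)^{-2}\Big)^d\le4H_{2h-1}^d\le4H_n^d .$$
By reflecting variables we treat all $2^{d-1}$ pairs of opposite corners, with total mass at most $2^{d+1}H_n^d$.

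Each remaining frequency has $|k_\nu|\le n/2$ for some $\nu$. In one variable, $\hat\Phi_{n+1}\ge1/2$ on this range, so mass 4 suffices there, and mass $4H_n+4$ suffices for the whole interval. Taking products of kernels multiplies the masses. So the frequencies with $|k_\nu|\le n/2$, for a given $\nu$, have price at most $4(4H_n+4)^{d-1}$. Sum over $\nu$.

The weights in (7) add up to $(2A_n)^d$, where
$$A_n=\sum_{a=0}^{n-1}\frac{(1-a/n)^2}{a+1}\ge\max(1,H_n-2).$$
With Lemma 2, this completes the proof of the following theorem.

*Theorem 2:* For $\Lambda=\{-n,\dots,n\}^d$ and $N\ge3n$,
$$\gamma^{2d}\,2^{d+1}\max(1,H_n-2)^d\le\kappa(\Lambda)\le2^{d+1}H_n^d+4d(4H_n+4)^{d-1}.$$
For fixed $d$, therefore, $\kappa(\Lambda)\sim2^{d+1}(\log n)^d$ as $n$ and $N/n$ tend to infinity. If $d=1$ and also $N\ge n\log n$, then $\kappa(\Lambda)=4\log n+O(1)$.

## V. Convex Passbands

Now let $\Lambda=\Omega\cap\mathbb Z^d$, where $\Omega=-\Omega$ is a convex body. For a convex body $K$ and a point $\xi$ in its interior, let
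$$\omega_K(\xi)=\mathrm{vol}\big((K-\xi)^\circ\big),$$
where $^\circ$ denotes the polar body. Put
$$E_t=t\Omega\cap\mathbb Z^d,\qquad W(t)=\int_{t\Omega}\omega_\Omega(\xi)\,d\xi .$$
Apart from a normalizing constant, $W(t)$ is the Holmes–Thompson volume of $t\Omega$ in the Funk geometry of $\Omega$ [21]. Throughout this section, $1/2\le t<1$, $\delta=1-t$, and $Q=[-1,1]^d$.

The first lemma is Helson's inequality for convex sets, due to Bampouras [19], written with a comparable weight. We include a short proof to have the constant in the form that we need.

*Lemma 9:* Let $F\in L^1(\mathbb R^d)$, and suppose that $\hat F(\xi)=\int F(s)e^{-\mathrm i\xi\cdot s}ds$ vanishes outside a convex body $K$. Then
$$\int_K|\hat F(\xi)|^2\omega_K(\xi)\,d\xi\le\frac{(2\pi)^d}{d!}\|F\|_1^2 .$$

*Proof:* The function $F$ extends to an entire function. Let $h(\eta)=\max_{\xi\in K}(-\xi\cdot\eta)$. For $s,\eta\in\mathbb R^d$, the function $\zeta\mapsto F(s+\zeta\eta)e^{\mathrm i\zeta h(\eta)}$ is bounded and analytic in the upper half-plane. Hence
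$$\log|F(s+\mathrm i\eta)|-h(\eta)\le\mathbb E\log|F(s+a\eta)|,$$
where $a$ is a standard Cauchy variable. Let $b$ be an independent copy of $a$. Since $\mathbb E\log|a-b|=\log2$, Jensen's inequality gives
$$|F(s+\mathrm i\eta)|^2e^{-2h(\eta)}\le2^{-d}\,\mathbb E\big[\,|a-b|^d\,|F(s+a\eta)|\,|F(s+b\eta)|\,\big].$$

Integrate over $(s,\eta)$. The map $(s,\eta)\mapsto(s+a\eta,s+b\eta)$ has Jacobian of modulus $|a-b|^d$, so the right side becomes $2^{-d}\|F\|_1^2$. By Plancherel's theorem, the left side becomes
$$(2\pi)^{-d}\int_K|\hat F(\xi)|^2\int e^{-2(h(\eta)+\xi\cdot\eta)}\,d\eta\,d\xi .$$
The inner integral equals $2^{-d}d!\,\omega_K(\xi)$.

*Lemma 10:* Every global kernel satisfies $\sum_{k\in\Lambda}|\hat f(k)|^2\omega_{\Omega+Q}(k)\le(6\pi)^d/d!$.

*Proof:* Let $\chi\ge0$ be the function on $\mathbb R^d$ with $\hat\chi(\xi)=\prod_\nu\max(0,1-2|\xi_\nu|)$, and let $F=f\chi$. Then $\|F\|_1=\hat F(0)=1$, and $\hat F$ vanishes outside $K=\Omega+Q/2$. On the cube $k+Q/2$, we have $\hat F(\xi)=\hat f(k)\hat\chi(\xi-k)$. There we also have $K-\xi\subset\Omega+Q-k$, so that $\omega_K(\xi)\ge\omega_{\Omega+Q}(k)$. Apply Lemma 9 and use $\int\hat\chi^2=3^{-d}$.

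*Lemma 11:* If $Q\subset\delta\Omega$, then $\kappa(E_t)\ge d!\,(144\pi)^{-d}W(t)$.

*Proof:* For $\xi\in t\Omega$, let $k(\xi)$ be obtained by rounding each coordinate of $(1-\delta/(2t))\xi$ to the nearest integer. Then $k(\xi)\in(t-\delta/2)\Omega+Q/2\subset t\Omega$, and $\xi-k(\xi)\in\delta\Omega$. Since $\delta\Omega\subset\Omega-\xi$,
$$\Omega+Q-k(\xi)\subset(\Omega-\xi)+2\delta\Omega\subset3(\Omega-\xi).$$
Thus $\omega_\Omega(\xi)\le3^d\omega_{\Omega+Q}(k(\xi))$. Each lattice point comes from a set of $\xi$ of volume at most $2^d$. Therefore $W(t)\le6^d\sum_{k\in E_t}\omega_{\Omega+Q}(k)$. Now use Lemmas 2 and 10, with $\gamma\ge1/2$.

For the upper bound, define $B(c)=(\Omega-c)\cap(c-\Omega)$ for $c\in\Omega$. The sets $c+aB(c)$ are the Macbeath regions of $\Omega$. A single kernel serves a whole region.

*Lemma 12:* For every $c\in\Lambda$, including points on the boundary of $\Omega$, the lattice points of $c+B(c)/2$ have price at most $4^{d+2}$.

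*Proof:* Let $C=B(c)/2$, and measure volume within the linear span of $C$, using counting measure if $C=\{0\}$. Define
$$a(k)=\mathrm{vol}\big(C\cap(C+k)\big)/\mathrm{vol}(C).$$
This function is positive definite and vanishes outside $B(c)$. Hence $\sum_{k\in\mathbb Z^d}a(k)e_k\ge0$. For $k\in C$, the set $C\cap(C+k)$ contains $(k+C)/2$, so $a(k)\ge2^{-d}$.

The sets $\pm c+B(c)$ lie in $\Omega$, and so does $B(c)$, by convexity. It follows that
$$\phi=\frac{1+\cos c\cdot\theta}{1+a(c)}\sum_ka(k)e_k$$
is a kernel. Its coefficients on $c+C$ are at least $2^{-d-2}$. Apply Lemma 1.

The covering argument that follows is of a standard kind; compare [22].

*Lemma 13:* The set $E_t$ is covered by at most $9^d(d!)^2W(t)$ regions $c+B(c)/2$ with $c\in E_t$.

*Proof:* If $\xi\in c+aB(c)$ with $0\le a<1$, convexity gives
$$(1-a)(\Omega-c)\subset\Omega-\xi\subset(1+a)(\Omega-c).\tag{8}$$
The same inclusions then relate $B(c)$ and $B(\xi)$.

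Choose a maximal family $c_1,\dots,c_L\in E_t$ for which the sets $R_l=c_l+B(c_l)/5$ are disjoint. For $k\in E_t$, the set $k+B(k)/5$ meets some $R_l$. Applying (8) twice at a common point gives $B(k)\subset\frac32B(c_l)$. Hence $k-c_l\in(\frac15+\frac3{10})B(c_l)=B(c_l)/2$. It remains to bound $L$.

Mahler's inequality [23] gives $\mathrm{vol}(B)\,\mathrm{vol}(B^\circ)\ge4^d/(d!)^2$ for every symmetric convex body $B$. The Rogers–Shephard inequality [24] gives $\mathrm{vol}(K-K)\le4^d\,\mathrm{vol}(K)$ for every convex body $K$. With $K=(\Omega-c_l)^\circ$ we have $B(c_l)^\circ\subset K-K$, and so $\mathrm{vol}(B(c_l))\,\omega_\Omega(c_l)\ge(d!)^{-2}$. By (8),
$$\int_{R_l}\omega_\Omega\ge6^{-d}(d!)^{-2}.$$

Every $R_l$ lies in $t'\Omega$, where $t'=t+\delta/5\le6t/5$. For $\xi\in t\Omega$ we have $\delta\Omega\subset B(\xi)$, and so $t'\xi/t\in\xi+B(\xi)/5$. By (8) and a change of variable, $W(t')\le(6/5)^d(5/4)^dW(t)$. Summing over the disjoint $R_l$ gives the bound on $L$.

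Lemmas 11–13 together yield the main result of this section.

*Theorem 3:* Let $\Lambda=\Omega\cap\mathbb Z^d$ for a symmetric convex body $\Omega$. Let $1/2\le t<1$, and suppose that $[-1,1]^d\subset(1-t)\Omega$. Then
$$d!\,(144\pi)^{-d}\,W(t)\le\kappa(E_t)\le16\cdot36^d(d!)^2\,W(t).$$
The upper bound holds without the condition on $(1-t)\Omega$, and is achieved by a convolution form with at most $9^d(d!)^2W(t)$ kernels.

## VI. The Outermost Frequencies in the Plane

Theorem 3 leaves out a layer of frequencies next to the boundary. For a disc this layer has bounded thickness, yet we shall see that it changes the exponent of the price. In this section $d=2$.

The next lemma resembles Paley's inequality for lacunary coefficients [25], with the vertices of a polygon in place of a lacunary sequence. Its proof combines the half-plane outer functions of Helson and Lowdenslager [26] with the dyadic splitting used in the Rademacher–Menshov theorem.

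*Lemma 14:* Let $f$ be a trigonometric polynomial on $\mathbb T^2$ whose frequencies lie in a convex polygon with vertices $p_0,\dots,p_{v-1}\in\mathbb Z^2$. Then
$$\Big(\sum_l|\hat f(p_l)|^2\Big)^{1/2}\le2e^2\big(1+6\lceil\log_2v\rceil\big)\,\|f\|_1 .$$

*Proof:* Assume that $\|f\|_1=1$. Choose a real trigonometric polynomial $u$ with $|u-\log(1+|f|)|\le1$ everywhere. Using $\log(1+r)\le\sqrt r$ and Jensen's inequality, we have
$$|f|e^{-u}\le e,\qquad\|u\|_2\le2,\qquad e^{\hat u(0)}\le2e .$$

Number the vertices in cyclic order. For each $l$, choose a unit vector $\eta_l$ of irrational slope such that $\eta_l\cdot(k-p_l)>0$ at every other point $k$ of the polygon. The $\eta_l$ go once around the circle, in order. Define
$$u_l=-\mathrm i\sum_k\mathrm{sgn}(\eta_l\cdot k)\,\hat u(k)e_k,\qquad\Psi_l=f\exp(-u-\mathrm iu_l).$$
Each $u_l$ is real. Apart from its constant term $\hat u(0)$, the polynomial $u+\mathrm iu_l$ has frequencies only in the half-plane $\eta_l\cdot k>0$. So $\exp(-u-\mathrm iu_l)$ is $e^{-\hat u(0)}$ plus an absolutely convergent series with frequencies in that half-plane. By the choice of $\eta_l$,
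$$\hat\Psi_l(p_l)=e^{-\hat u(0)}\hat f(p_l).\tag{9}$$

We have $|\Psi_l|\le e$ and $|\Psi_a-\Psi_b|\le e|u_a-u_b|$. For fixed $k\ne0$, the sign of $\eta_l\cdot k$ changes at most twice as $l$ increases. Hence, for any family of disjoint intervals $[a,b]$ of indices, Parseval's identity gives
$$\sum_{[a,b]}\|\Psi_b-\Psi_a\|_2^2\le8e^2\|u\|_2^2\le32e^2.\tag{10}$$

Let $R=\lceil\log_2v\rceil$ and $l_r=2^r\lfloor l/2^r\rfloor$. Then
$$\Psi_l=\Psi_0+\sum_{r=0}^{R-1}(\Psi_{l_r}-\Psi_{l_{r+1}}).$$
Fix $r$. The $r$th difference is either zero or $\Psi_{a+2^r}-\Psi_a$, where $a=l_{r+1}$ is a multiple of $2^{r+1}$. Apply Bessel's inequality to the distinct frequencies $p_l$ that share a value of $a$, and then sum over $a$ using (10). This gives
$$\sum_l\big|\hat\Psi_{l_r}(p_l)-\hat\Psi_{l_{r+1}}(p_l)\big|^2\le32e^2 .$$
Also $\sum_l|\hat\Psi_0(p_l)|^2\le e^2$. By the triangle inequality, $(\sum_l|\hat\Psi_l(p_l)|^2)^{1/2}\le e(1+6R)$. The lemma follows from (9).

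*Lemma 15:* Let $\Omega\subset[-n,n]^2$ be a symmetric convex polygon with $v$ vertices, all in $\mathbb Z^2$, and let $\Lambda=\Omega\cap\mathbb Z^2$. Then $\kappa(\Lambda)\le Cv(\log2n)^2$, where $C$ is an absolute constant.

*Proof:* Divide $\Omega$ into $v$ triangles by joining the origin to the vertices. In each triangle, a barycentric coordinate of a lattice point is either zero or at least $1/(2n^2)$. Sort the possible values into the class $\{0\}$ and the classes $((2/3)^{r+1},(2/3)^r]$, $r\ge0$. Group together the lattice points whose corresponding coordinates all lie in the same classes. One coordinate is always at least $1/3$, so each triangle has $O((\log2n)^2)$ groups.

If $c$ and $k$ are in the same group, each coordinate of $k$ differs from that of $c$ by at most half of the latter. Both points $c\pm2(k-c)$ then lie in the triangle, so $k\in c+B(c)/2$. By Lemma 12, each group has price at most $4^4$. Add the prices.

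For the lower bound we apply Lemma 2, with weight one at each vertex, and use Lemma 14. We arrive at the following.

*Theorem 4:* There are absolute constants $c,C>0$ with the following property. If $\Lambda\subset\{-n,\dots,n\}^2$ is the set of all lattice points in a symmetric convex set, and its convex hull is a polygon with $v\ge4$ vertices, then
$$c\,\frac{v}{(\log v)^2}\le\kappa(\Lambda)\le C\,v\,(\log2n)^2 .$$

## VII. Comparing the Passbands

We first give bounds that need no convexity.

*Proposition 1:* There is an absolute constant $c>0$ such that every passband satisfies
$$c\,4^{-d}\log|\Lambda|\le\kappa(\Lambda)\le2(|\Lambda|-1).$$
For $d=1$, intervals attain the lower order of growth, and the sets $\{0,\pm1,\pm2,\pm4,\dots,\pm2^r\}$ attain the upper one.

*Proof:* The dc form gives the upper bound. For the lower bound we use the theorem of McGehee, Pigno, and Smith [27]: if $n_1<n_2<\cdots$ are integers, then a finite sum $K=\sum a_re_{n_r}$ satisfies $\sum|a_r|/r\le C\|K\|_1$, with $C$ absolute.

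Let $f$ be a global kernel. Its autocorrelation $\sum|\hat f(k)|^2e_k$ is nonnegative. Restrict it to the line $\theta=sb$, where $b=(1,2n+1,\dots,(2n+1)^{d-1})$. The integers $b\cdot k$, $k\in\Lambda$, are distinct, so the restriction has mean one, and hence $L^1$ norm one. Thus $\sum|\hat f(k)|^2/r(k)\le C$, where $r(k)$ is the rank of $b\cdot k$. Apply Lemma 2.

Intervals are covered by Theorem 2. For the lacunary sets, $\|f\|_2\le C\|f\|_1$ [25, Ch. V], and we apply Lemma 2 with all weights equal to one.

If $\Omega$ is a dilate of a fixed polytope, then [21, Theorem 1.2] gives
$$W(1-\delta)\sim\frac{\text{number of flags of }\Omega}{(d!)^2}\,\big(\log(1/\delta)\big)^d\qquad(\delta\to0).$$
If $\Omega$ is a ball of radius $n$ and $d\ge2$, then $\omega_\Omega(\xi)$ is a constant multiple of $n^{-d}(1-|\xi|^2/n^2)^{-(d+1)/2}$. So $W(1-\delta)$ has order $\delta^{-(d-1)/2}$, and Theorem 3 applies for $\sqrt d/n\le\delta\le1/2$. Finally, Balog and Bárány [28] proved that the number of vertices of the convex hull of the lattice points in a centered disc of radius $n$ has exact order $n^{2/3}$.

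The table lists the resulting costs for large $n$. The first two rows assume also that $N/n\to\infty$.

| Passband | Frequencies to recover | dc form | Best form |
|---|---|---|---|
| Interval $[-n,n]$ | all | $4n$ | $\sim4\log n$ |
| Square $[-n,n]^2$ | all | $8n^2+8n$ | $\sim8(\log n)^2$ |
| Ball of radius $n$, $d\ge2$ | those within radius $n-\sqrt d$ | order $n^d$ | order $n^{(d-1)/2}$ |
| Disc of radius $n$ | all | order $n^2$ | $n^{2/3+o(1)}$ |

Discarding the corners of a square passband leaves fewer equations to solve, but raises the price from a power of $\log n$ to a power of $n$. The orders $(\log n)^d$ and $n^{(d-1)/2}$ are also those of the Lebesgue constants for cubical and spherical partial sums [29]. The exponent $2/3$ is larger than the Lebesgue exponent of the disc.

These are counts of iterations. With the fast Fourier transform, one iteration costs $O(J\log J)$ operations on the dc form, and $O(LJ\log J)$ on a convolution form with $L$ kernels. For the interval, the upper bound of Theorem 3, with $\Omega=[-n-\frac12,n+\frac12]$ and $t=n/(n+\frac12)$, gives price $O(\log n)$ using $O(\log n)$ kernels. The saving in iterations is then also a saving in arithmetic.

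The price has a statistical meaning as well. Suppose that $P$ describes a photon-counting instrument, viewing $x_j=(1+\varepsilon v(\theta_j))/J$. By (1), the Fisher information per photon about $\varepsilon$ at zero, summed over $v=\cos k\cdot\theta$ and $v=\sin k\cdot\theta$, is $g_P(k)$. For an instrument that counts each pixel separately, it is one. So $\kappa(E)$ is also the least factor by which an instrument with passband $\Lambda$ must increase the dose to match that information throughout $E$.

## VIII. Summary and Conclusions

We have asked how Fourier data should be made nonnegative before EM or SMART is applied. For exact data, a fixed form, and at least $3n$ pixels per side, the best possible speed is determined by the price $\kappa$. On fine grids the price is asymptotic to $4\log n$ for an interval and to $2^{d+1}(\log n)^d$ for a cube. For the inner part of a symmetric convex passband it is comparable to a Funk volume. For the whole of a planar one it is the number of vertices, within logarithmic factors. In each case the upper bound comes from explicit kernels, and the lower bound holds for every nonnegative form.

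Three questions remain. The logarithmic factors in Theorem 4 have not been determined. For the whole of a ball in dimension $d\ge3$, we have the lower bound of order $n^{(d-1)/2}$ but do not know the exponent. Finally, when noise makes the data inconsistent, different forms can lead to different limits, and the choice of a form then involves accuracy as well as speed.
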